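# Quantile-Composited Feature Screening with Rate-Optimal Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Lu introduced a quantile-composited index for screening ultrahigh-dimensional grouped data. For signals of order $n^{-\eta}$ and $O(n^\gamma)$ classes of comparable size, they obtained the sure screening property with exponent $n^{1-2\eta-2\gamma}$. This paper keeps their population index and proposes a new rank statistic for it. We obtain two explicit exponents, one for missing an active predictor and one for retaining a null predictor. The classes need not be balanced: we assume that every expected class size, and the first exponent, is at least $\log^2 n$. For signals below a constant multiple of $1/\log n$, minimax lower bounds show that both exponents are optimal up to absolute constants, at every trimming level. For $K\asymp n^\gamma$ equally likely classes and $\eta,\gamma<1$, the exponents have orders $n^{1-\eta-\gamma}\log K$ and $n^{1-\eta-\gamma}\log^2K$ without trimming. With fixed trimming, both have order $\min\{n^{1-\eta},n^{2-2\eta-\gamma}\}$. We also show that, with little or no trimming, the original thresholding rule can fail when $1/2<\eta+\gamma<1$.

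**Keywords:** feature screening; quantile-composited; error exponent; minimax lower bound

**MSC:** 62H20; 62H30; 62C20

## 1. Introduction

In tumor classification and similar problems, a class label is recorded together with far more predictors than observations. Fan and Lv [1] proposed to reduce such data by ranking the predictors one at a time. A procedure of this kind has the sure screening property if it retains every active predictor with probability tending to one.

Several model-free procedures are available for a categorical response. Huang et al. [2] used the Pearson statistic for discrete predictors, Mai and Zou [3] used Kolmogorov–Smirnov distances, and Cui et al. [4] used a mean-variance index. Chen and Lu [5] cut a continuous predictor at each quantile level in $[\alpha,1-\alpha]$ and combined the resulting chi-square coefficients into a self-weighted index $Q_j$. Their main theorem assumes $K=O(n^\gamma)$ classes with probabilities of order $1/K$, and $s$ active predictors with $Q_j\ge 2cn^{-\eta}$. It bounds the probability of losing an active predictor by

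$$sK\exp(-c'n^{1-2\eta-2\gamma}).\tag{1}$$

This bound is informative only for $\eta+\gamma<1/2$, and we know of no later improvement for this index. The exponent in [4], for the mean-variance index, is $n^{1-2\eta-\gamma}$. Recently, Jha et al. [6] gave finite-sample bounds for the Kolmogorov filter, and Cheng et al. [7] did so for a copula divergence with a continuous response. All of these are upper bounds on the error.

Lower bounds have been obtained in other models. Abramovich and Pensky [8] and Moryoussef and Kipnis [9] studied Gaussian classification with many classes. Kim et al. [10] and Diakonikolas et al. [11] found optimal rates for testing the independence of discrete variables, in $\ell_2$ and total variation distance respectively. These results do not give the rates for $Q_j$, because $Q_j$ can draw its whole value from a few observations in an extreme quantile.

In this paper, we determine those rates. Our upper bounds assume that all expected class sizes, and the exponent $R_1$ defined in (5), are at least $\log^2n$. There are three contributions.

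Firstly, we construct a rank statistic that misses an active predictor with probability at most $e^{-cR_1}$ and retains a null one with probability at most $e^{-cR_0}$. Under the assumptions of [5] and $\eta+\gamma<1$, both exponents are at least of order $n^{1-\eta-\gamma}$, whatever the value of $\alpha$. For fixed $\alpha>0$ and $\gamma<1$, sure screening extends to $2\eta+\gamma<2$.

Secondly, for signals below a constant multiple of $1/\log n$, no procedure can improve either exponent by more than a constant factor. In particular, the logarithmic factors in $R_0$ and $R_1$ are exact.

Thirdly, a change of statistic is needed. For small $\alpha$, the thresholding rule of [5] can lose an active predictor with probability tending to one when $1/2<\eta+\gamma<1$.

Section 2 presents the procedure, its theoretical properties and an extension. Section 3 evaluates the exponents in three examples, and Section 4 concludes. The proofs are in Appendix A.

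## 2. A New Feature Screening Procedure

Let $Y\in\{1,\dots,K\}$, $K\ge2$, have class probabilities $\pi_k\ge\pi_*>0$. Let $X_1,\dots,X_p$ have continuous distribution functions $F_1,\dots,F_p$, with arbitrary dependence among them. We observe $n$ i.i.d. copies of $(X_1,\dots,X_p,Y)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Put $\theta_{jk}(\tau)=P(F_j(X_j)\le\tau\mid Y=k)$. For a trimming level $\alpha\in[0,1/2)$, the indices of Chen and Lu [5] are

$$Q_j(\tau)=\sum_{k=1}^K\frac{\pi_k\{\theta_{jk}(\tau)-\tau\}^2}{\tau(1-\tau)},\qquad Q_j=\frac{\int_\alpha^{1-\alpha}Q_j^2(\tau)\,d\tau}{\int_\alpha^{1-\alpha}Q_j(\tau)\,d\tau},\tag{2}$$

with $0/0=0$. Both lie in $[0,1]$. For a signal level $q\in(0,1]$, define the active and null sets by

$$\mathcal A=\{j:Q_j\ge q\},\qquad \mathcal N=\{j:X_j\text{ is independent of }Y\}.$$

Under the signal condition of [5], the choice $q=2cn^{-\eta}$ gives their active set.

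The effect of extreme quantiles and rare classes is described by

$$b_0=\min\Big\{1,\ \alpha+\pi_*+\sqrt{\alpha\pi_*/q}\Big\},\qquad \ell=\log(e/b_0),\tag{3}$$

$$b=\min\Big\{1,\ \ell(\alpha+\pi_*)+\sqrt{\ell\alpha\pi_*/q}\Big\}.\tag{4}$$

Our two exponents are

$$R_1=\min\Big\{nqb,\ \frac{(nq)^2}{K}\Big\},\qquad R_0=\min\Big\{nqb\ell,\ \frac{(nq)^2}{K}\Big\}.\tag{5}$$

The method rests on the following lemma. It shows that a fixed fraction of the signal survives when large deviations are counted linearly instead of quadratically.

**Lemma 1.** *If $Q_j\ge q$, there is $\tau\in[\alpha,1-\alpha]\cap(0,1)$ such that*

$$\sum_{k=1}^K\pi_k\min\Big\{\frac{\{\theta_{jk}(\tau)-\tau\}^2}{\tau(1-\tau)},\ \frac{|\theta_{jk}(\tau)-\tau|}{b}\Big\}\ge c_1q,\qquad c_1=\frac1{1500}.\tag{6}$$

Accordingly, our statistic has one term for small deviations and one for large deviations. For integers $0\le N\le m$ and $t\in(0,1)$, let

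$$V=\frac{(N-mt)^2-N(1-t)^2-(m-N)t^2}{mt(1-t)},\qquad I=N\log\frac{N}{mt}+(m-N)\log\frac{m-N}{m(1-t)},$$

where $0\log0=0$, and $V=I=0$ if $m=0$. For $0<\beta\le1/8$, set

$$W_\beta(m,N;t)=1+\beta V+\beta^2(e^{I/2}-3).\tag{7}$$

Lemma A1 shows that $W_\beta\ge1/2$.

Let $n_k$ be the size of class $k$ in the sample. Let $N_{jk}(r)$ be the number of its members among the $r$ smallest values of the $j$th predictor. With $\mathcal B=\{2^{-i}:i\ge3,\ 2^i\le n\}$, the ranking statistic is

$$T_j=\max_{1\le r<n}\ \max_{\beta\in\mathcal B}\ \sum_{k=1}^K\log W_\beta\big(n_k,N_{jk}(r);r/n\big)-3\log n.\tag{8}$$

We select either $\widehat{\mathcal A}_x=\{j:T_j\ge x\}$, or the set $\widehat{\mathcal A}^\star_d$ of the $d$ predictors with the largest $T_j$, with ties broken arbitrarily.

**Remark 1.**

1. $T_j$ depends only on ranks and labels, and it does not use $q$, $\alpha$ or $\pi_*$. It takes $O(nK\log n)$ operations per predictor, which is more than the statistic of [5].
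2. The building blocks are known. $V$ is a chi-square term with its diagonal removed, in the manner of Zelterman [12], and $I$ is the likelihood ratio term of Berk and Jones [13]. Products of factors $1+\beta V$ come from testing by betting [14]. The last term of (7) follows the mixture statistics of Siegmund et al. [15].

### 2.1. Theoretical Properties

The upper bounds require two conditions.

**(C1)** $n\pi_*\ge\log^2n$.

**(C2)** $R_1\ge\log^2n$.

Condition (C1) allows very unequal classes and up to $n/\log^2n$ of them. Under the assumptions of [5] with $\eta+\gamma<1$, both conditions hold for large $n$, because $b\ge\pi_*$.

**Theorem 1.** *There are absolute constants $c_*>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

1. *If $j\in\mathcal N$, then $P(T_j\ge x)\le e^{-x}$ for all $x>0$.*
2. *If $j\in\mathcal A$ and (C1) and (C2) hold, then $P(T_j<c_*R_0)\le e^{-c_*R_1}$.*

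This gives our improvement of (1).

**Theorem 2** (Sure screening property). *Let $n\ge n_0$ and $|\mathcal A|\le s$, and assume (C1) and (C2). For $0<x\le c_*R_0$,*

$$P(\mathcal A\subseteq\widehat{\mathcal A}_x)\ge1-se^{-c_*R_1},\qquad E|\widehat{\mathcal A}_x\cap\mathcal N|\le pe^{-x}.\tag{9}$$

*If, in addition, every predictor belongs to $\mathcal A\cup\mathcal N$, then for $s\le d\le p$,*

$$P(\mathcal A\not\subseteq\widehat{\mathcal A}^\star_d)\le se^{-c_*R_1}+\frac{p}{d-s+1}e^{-c_*R_0}.\tag{10}$$

We next show that neither exponent can be improved. Let $\mathcal P$ be the set of distributions as above for which $\min_k\pi_k\ge\pi_*$, at most $s$ predictors have $Q_j\ge q$, and all other predictors are null. Define the minimax risk

$$\mathcal R=\inf_{\widehat{\mathcal A}:\,|\widehat{\mathcal A}|\le d}\ \sup_{P\in\mathcal P}P(\mathcal A\not\subseteq\widehat{\mathcal A}).$$

The infimum is over all procedures, including those that use the predictors jointly.

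**Theorem 3.** *There are absolute constants $c_0,C>0$ with the following property. If $2\le K\le n$, $0<\pi_*\le1/K$, $q\ell\le c_0$ and $1\le s\le d\le p/4$, then*

$$\mathcal R\ge1-\frac{CR_0+1}{\log(p/d)}\qquad\text{and}\qquad\mathcal R\ge\min\Big\{\frac12,\ se^{-C(R_1+1)}\Big\}.\tag{11}$$

Under (C1) and for large $n$ we have $\ell\le\log n$, so $q\le c_0/\log n$ implies $q\ell\le c_0$. In the ultrahigh-dimensional setting, the two theorems combine as follows.

**Corollary 1.** *Assume (C1), $\pi_*\le1/K$, $q\ell\le c_0$, $1\le s\le d\le n$ and $\log p\ge\log^3n$. For large $n$:*

1. *If $R_0\ge C\log p$, then $e^{-CR_1}\le\mathcal R\le e^{-cR_1}$ and $R_1\ge\log^2n$. The upper bound is attained by $\widehat{\mathcal A}^\star_d$. Moreover, $P(\widehat{\mathcal A}_{2\log p}=\mathcal A)\ge1-e^{-cR_1}-1/p$ for all $P\in\mathcal P$.*
2. *If $R_0\le c\log p$, then $\mathcal R\ge1/2$. If $R_0=o(\log p)$, then $\mathcal R\to1$.*

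Under these conditions, $R_0$ is therefore the order of the largest admissible $\log p$, and $R_1$ is the order of the best sure screening exponent.

Finally, let $\widehat Q_j$ be the plug-in estimator of (2) used in [5]. It takes the $\lceil n\tau\rceil$th order statistic as the sample quantile, and we again read $0/0$ as $0$.

**Proposition 1.** *Fix $\eta>0$ and $\gamma\ge0$ with $1/2<\eta+\gamma<1$. Suppose that there are $K=\max\{2,\lfloor n^\gamma\rfloor\}$ equally likely classes and that $0\le\alpha\le n^{-\eta-\gamma}$. There is a sequence of distributions for which $n^\eta Q_1\to\infty$, whereas $n^\eta\widehat Q_1\to0$ in probability.*

In this range, the rule $\{j:\widehat Q_j\ge cn^{-\eta}\}$ fails for every fixed $c>0$, while Theorem 2 applies. The proposition makes no claim about other ways of selecting from $\widehat Q_j$.

### 2.2. Extensions

Chen and Lu also consider a single quantile level and general weight functions. If any weighted average of $Q_j(\tau)$ over $[\alpha,1-\alpha]$ is at least $q$, then $Q_j(\tau)\ge q$ at some level. The same statistic covers this case.

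**Proposition 2.** *Replace $b$ by $b_0$ in (5), and hence in (C2). Then Theorems 1 and 2 hold with*

$$\mathcal A=\{j:Q_j(\tau)\ge q\text{ for some }\tau\in[\alpha,1-\alpha]\cap(0,1)\}.$$

## 3. Examples

Take $K\asymp n^\gamma$ equally likely classes, $\pi_*=1/K$ and $q\asymp n^{-\eta}$, where $0\le\gamma<1$ and $0<\eta<1$. Then (C1) and $q\ell\le c_0$ hold for large $n$.

**Example 1** (little or no trimming). If $\alpha\le q/K$, then $b_0\asymp1/K$, $\ell\asymp\log K$ and $b\asymp(\log K)/K$. When $K$ diverges, the two exponents have different orders.

**Example 2** (fixed trimming). If $\alpha>0$ is fixed, then $b\asymp\ell\asymp1$. The number of classes does not affect the order of either exponent as long as $K\le nq$.

Table 1 compares these two cases with the earlier result.

**Table 1.** Orders of the exponents. In the stated ranges, the last two rows are optimal.

| Result | Sure screening exponent | Scale of admissible $\log p$ | Range |
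|---|---|---|---|
| Chen and Lu [5] | $n^{1-2\eta-2\gamma}$ | $n^{1-2\eta-2\gamma}$ | $\eta+\gamma<1/2$ |
| Example 1 | $n^{1-\eta-\gamma}\log K$ | $n^{1-\eta-\gamma}\log^2K$ | $\eta+\gamma<1$ |
| Example 2 | $\min\{n^{1-\eta},n^{2-2\eta-\gamma}\}$ | $\min\{n^{1-\eta},n^{2-2\eta-\gamma}\}$ | $2\eta+\gamma<2$ |

**Example 3** (vanishing trimming). Let $\alpha\asymp n^{-a}$ and $\zeta=\max\{0,\min(a,\gamma,(a+\gamma-\eta)/2)\}$. Apart from the logarithmic factors in (5), both exponents equal

$$\min\{n^{1-\eta-\zeta},\ n^{2-2\eta-\gamma}\}.$$

For instance, the bound (1) is vacuous at $\eta=\gamma=1/3$. There, our exponents increase from about $n^{1/3}$ to $n^{2/3}$ as $a$ decreases from $2/3$ to $0$.

## 4. Conclusions

Under (C1), (C2) and $q\ell\le c_0$, this paper determines the admissible dimension and the sure screening exponent for the quantile-composited index, up to absolute constants. A single rank statistic attains both, without knowledge of the signal strength or the trimming level.

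The numerical constants have not been optimized, and we have not studied finite-sample performance by simulation. Classes of expected size below $\log^2n$ are not covered by the upper bound. No claim is made about predictors outside $\mathcal A\cup\mathcal N$, such as those whose dependence on $Y$ is confined to the trimmed tails.

## Appendix A. Proof of Main Results

Write $S=nq$. On $(0,1]$ we have $\sqrt x\log(e/x)\le5/4$ and $x\log^2(e/x)\le3/2$. Together with $(1+1/b)^2\ge4/b$, these give

$$b_0\le b\le\ell b_0\le\tfrac54\sqrt{b_0},\qquad b\ell\le\tfrac32,\qquad\log(1+1/b)\ge\ell/4.\tag{A1}$$

When a single predictor is considered, we drop the index $j$ from $\theta_{jk}$ and $Q_j(\tau)$. We write $y_k=\theta_k(\tau)-\tau$ and $w=\tau(1-\tau)$. Since $F_j(X_j)$ is uniform,

$$\sum_k\pi_ky_k=0,\qquad\sum_k\pi_k|y_k|\le E\big|1\{F_j(X_j)\le\tau\}-\tau\big|=2w.\tag{A2}$$

**Proof of Lemma 1.** Levels and integrals are taken over $[\alpha,1-\alpha]\cap(0,1)$. Let $Z=4e/\sqrt{b_0}$. Call class $k$ heavy at $\tau$ if $|y_k|>Zw$, and light otherwise. Split $Q(\tau)=Q^H(\tau)+Q^L(\tau)$ accordingly.

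By (A1), $Zb\le14$, so a light class satisfies $|y_k|/b\ge y_k^2/(14w)$. If $Q^L(\tau)\ge q/4$ at some level, the left side of (6) is at least $q/56$ there, and we are done.

Suppose from now on that $Q^L<q/4$ everywhere, and put $D=\int Q>0$. Then

$$qD\le\int Q^2\le\frac{qD}2+2\int(Q^H)^2,\qquad\text{so}\qquad\int(Q^H)^2\ge\frac{qD}4.\tag{A3}$$

We claim that

$$wQ^H(\tau)\le8D/\ell\quad\text{at every level }\tau.\tag{A4}$$

By reflection, it suffices to treat a level $\tau\le1/2$ at which some class is heavy. A heavy class has $|y_k|>Z\tau/2>\tau$, and hence $y_k>0$. Since $y_k\le1$, it also follows that $Z\tau/4<1/2$. The function $\theta_k$ is nondecreasing, so for $\tau'\in[\tau,Z\tau/4]$,

$$\theta_k(\tau')-\tau'\ge y_k-Z\tau/4\ge y_k/2.$$

Thus $Q(\tau')\ge wQ^H(\tau)/(4\tau')$ on this interval. Integrating and using $\log(Z/4)\ge\ell/2$ proves (A4).

Let $A=\sup Q^H$ and $B=16D/\ell$. By (A4),

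$$\int(Q^H)^2\le2\int_0^\infty\min(A,B/\tau)^2\,d\tau=4AB.$$

With (A3), this gives $A\ge q\ell/256$. We may therefore fix a level with $Q(\tau)\ge q':=q\ell/300$.

At this level $w\ge\alpha/2$. Also $q'w\le(2w)^2/\pi_*$ by (A2), so $w\ge q'\pi_*/4$. Put $z_k=\min(\pi_ky_k^2/w,\,q')$, so that $\sum_kz_k\ge q'$. We have

$$\pi_k|y_k|\ge wz_k,\qquad \pi_k|y_k|\ge\sqrt{\pi_*wz_k}\ge z_k\sqrt{\pi_*w/q'}.$$

Therefore

$$\pi_k|y_k|\ge z_k\max\Big\{\frac\alpha2,\ \frac{\pi_*}2,\ \sqrt{\frac{\alpha\pi_*}{2q'}}\Big\}.\tag{A5}$$

The maximum is at least $b/(5\ell)$. The left side of (6) is thus at least $\sum_kz_k/(5\ell)\ge q/1500$. □

The proof of Theorem 1 uses two lemmas about a single class. In both, $v=t(1-t)$. If $N=\sum_{i\le m}Z_i$ with $Z_i\in\{0,1\}$, then

$$V=\frac1m\sum_{i\ne i'}\xi_i\xi_{i'},\qquad\xi_i=\frac{Z_i-t}{\sqrt v}.\tag{A6}$$

**Lemma A1.** *For $0<\beta\le1/8$, we have $V\ge-2$ and*

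$$W_\beta\ge1+\beta V-2\beta^2\ge\tfrac12,\qquad W_\beta\ge\beta^2e^{I/2}.$$

*If $N\sim\mathrm{Bin}(m,t)$, then $EW_\beta\le1$.*

**Proof.** We may assume that $m\ge1$ and, by symmetry, that $t\le1/2$. With $\Delta=N-mt$,

$$V=\frac{\Delta\{\Delta-(1-2t)\}}{mv}-1.$$

The numerator is negative only if $0<\Delta<1-2t$. In that case $N\ge1$, so $1-2t-\Delta\le mt$, and the numerator is at least $-(1-2t)mt\ge-mv$. Hence $V\ge-2$. The bounds on $W_\beta$ follow, since $I\ge0$.

If $N\sim\mathrm{Bin}(m,t)$, then $EV=0$ by (A6). Chernoff's inequality gives $P(I\ge x)\le2e^{-x}$, and so $Ee^{I/2}\le3$. □

**Lemma A2.** *There is an absolute constant $\varepsilon_0\in(0,1/256]$ with the following property. Let $m\sim\mathrm{Poisson}(\lambda)$ with $\lambda\ge2$, and let $N\mid m\sim\mathrm{Bin}(m,\theta)$. Put*

$$a=\frac{\lambda(\theta-t)^2}{v},\qquad u=\lambda|\theta-t|,\qquad a'=\min(a,u/b).$$

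*If $0<\kappa\le1$, $0<\beta\le\varepsilon_0\min(1,\lambda v,b\ell)$ and $\kappa\beta\le\varepsilon_0b$, then*

$$EW_\beta^{-\kappa}\le\exp(-\kappa\beta a'/4+35\kappa\beta^2).$$

**Proof.** *Case 1: $\beta a\le1/256$.* In (A6), the $\xi_i$ have mean $\delta=(\theta-t)/\sqrt v$ and second moment $\mu_2\le1+|\delta|/\sqrt v$. Hence $E(V\mid m)=(m-1)_+\delta^2$, and

$$E(V^2\mid m)\le m^2\delta^4+4m\delta^2\mu_2+2\mu_2^2\le3m^2\delta^4+8+8\delta^2/v.$$

Averaging over $m$ gives $EV\ge a/2$ and $EV^2\le8\{1+a^2+a/(\lambda v)\}$.

Apply $(1+z)^{-1}\le1-z+2z^2$, valid for $z\ge-1/2$, to $z=\beta V-2\beta^2$. This yields

$$EW_\beta^{-1}\le1-\frac{\beta a}2+35\beta^2+32\beta a\Big(\beta a+\frac\beta{\lambda v}\Big)\le1-\frac{\beta a}4+35\beta^2.$$

Jensen's inequality, $EW_\beta^{-\kappa}\le(EW_\beta^{-1})^\kappa$, completes this case.

*Case 2: $\beta a>1/256$.* Put

$$x=\beta a',\qquad h=\min(a,u),\qquad J=u\log(1+a/u),\qquad u_0=\frac1{16\sqrt{\varepsilon_0}}.$$

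We have $a\ge u_0^2\ge u_0$ and $u^2=a\lambda v\ge u_0^2$. Also $a\ge x/\varepsilon_0$ and $u\ge ba'\ge\kappa x/\varepsilon_0$. Hence

$$h\ge\max(u_0,\ \kappa x/\varepsilon_0).$$

The function $J$ increases in both $a$ and $u$. Using (A1), we obtain

$$J\ge ba'\log\Big(1+\frac1b\Big)\ge\frac{x}{4\varepsilon_0},\qquad J\ge u_0\log\Big(1+\frac1{16\sqrt\beta}\Big)\ge\frac{u_0}{32}\log\frac1\beta.$$

Consequently, if the absolute constant $\varepsilon_0$ is small enough,

$$\frac J{32}-2\log\frac1\beta\ge2x+1,\qquad2e^{-h/18}\le\frac12e^{-\kappa x-1}.\tag{A7}$$

Let $G=\{m\le2\lambda,\ |N-mt|\ge u/2\}$. The variable $N-mt$ is compound Poisson with jumps bounded by one. Its mean has absolute value $u$, and its variance is at most $\lambda v+u$. Since $h\le u\le\lambda$, Bernstein's inequality gives

$$P(G^c)\le e^{-\lambda/3}+\exp\Big(-\frac{u^2}{8\lambda v+28u/3}\Big)\le2e^{-h/18}.$$

As a function of $y=N/m-t$, the quantity $I/m$ vanishes at zero together with its derivative. Its second derivative is at least $1/(v+|y|)$. Therefore

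$$I/m\ge(v+|y|)\log(1+|y|/v)-|y|\ge\tfrac12|y|\log(1+|y|/v).$$

On $G$, this gives $I\ge(u/4)\log\{1+a/(4u)\}\ge J/16$. By Lemma A1 and (A7), $\log W_\beta\ge2x+1$ on $G$.

Put $z=\kappa(x+1)$. Since $W_\beta\ge1/2$ always,

$$EW_\beta^{-\kappa}\le e^{-\kappa x}\{P(G)e^{-z}+P(G^c)e^z\}\le e^{-\kappa x}.$$

The last step uses $P(G^c)\le e^{-z}/2\le1/(1+e^z)$. As $x=\beta a'$, the lemma follows. □

**Proof of Theorem 1.** (1) Condition on the labels. For a null predictor, $(N_{jk}(r))_k$ has the law of independent $\mathrm{Bin}(n_k,r/n)$ variables conditioned to have sum $r$. The conditioning event has probability at least $1/(n+1)$, because $r$ is a mode of $\mathrm{Bin}(n,r/n)$. By Lemma A1, $E\prod_kW_\beta\le n+1$ for each pair $(r,\beta)$. There are at most $n(n-1)$ pairs, so $Ee^{T_j}\le1$. Markov's inequality gives the claim.

(2) We proceed in three steps.

*Step 1: choice of the level.* Fix $\tau$ as in Lemma 1. Then $w\ge\alpha/2$, and (6) and (A2) give

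$$nw\ge c_1Sb/2\ge c_1R_1/2.\tag{A8}$$

We claim that

$$n\pi_*w\ge cb\ell.\tag{A9}$$

For large $n$, we have $b_0\ge\pi_*\ge e/n$, so $\ell\le\log n$. Conditions (C1) and (C2) then give $n\pi_*\ge\ell^2$ and $Sb\ge\ell^2$. If $b\le2\ell(\alpha+\pi_*)$, then (A9) follows from

$$\ell^2\alpha\le2n\pi_*w,\qquad\ell^2\pi_*\le Sb\pi_*\le2n\pi_*w/c_1.$$

Otherwise $\sqrt{\ell\alpha\pi_*/q}\ge b/2$, and so $2n\pi_*w\ge n\pi_*\alpha\ge Sb^2/(4\ell)\ge b\ell/4$. This proves (A9).

*Step 2: a Poisson model.* Fix $t$ with $|t-\tau|\le w/2$. Then $t\in(0,1)$ and $v\in[w/2,3w/2]$. Let $a_k'$ be the quantity $a'$ of Lemma A2 for $\lambda=n\pi_k$ and $\theta=\theta_k=\theta_k(\tau)$.

Let $\phi(y)=\min(y^2/w,|y|/b)$. Let $H(y)$ equal $y^2/w$ for $|y|\le w/b$, and $2|y|/b-w/b^2$ otherwise. The function $H$ is even and convex, with $\phi\le H\le2\phi$ and $H(2y)\le4H(y)$. Since $\sum_k\pi_k(\theta_k-t)=\tau-t$, convexity gives

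$$\sum_k\pi_kH(\theta_k-\tau)\le2\sum_k\pi_kH(\theta_k-t)+2H(\tau-t)\le4\sum_k\pi_kH(\theta_k-t).$$

With (6) and $v\le3w/2$, this yields $\sum_ka_k'\ge c_2S$, where $c_2=c_1/12$.

Let $\varepsilon>0$ be a small absolute constant and put $\kappa=R_1/R_0\le1$. Choose a power of two $\beta$ with

$$\varepsilon R_0/(2S)<\beta\le\varepsilon R_0/S.$$

Since $(\log^2n)/n\le R_0/S\le b\ell\le3/2$, we have $\beta\in\mathcal B$ for large $n$. Moreover,

$$\beta\le\varepsilon b\ell,\qquad\kappa\beta\le\varepsilon b,\qquad K\beta\le\varepsilon S.$$

By (A9), we can fix $\varepsilon$ so that Lemma A2 applies to every class and $35\varepsilon\le c_2/16$.

Take independent pairs with $m_k\sim\mathrm{Poisson}(n\pi_k)$ and $N_k\mid m_k\sim\mathrm{Bin}(m_k,\theta_k)$. Markov's inequality, applied to $\prod_kW_\beta^{-\kappa}$, gives

$$P\Big(\sum_k\log W_\beta(m_k,N_k;t)<\frac{c_2\beta S}{16}\Big)\le e^{-c_2\kappa\beta S/8}\le e^{-c_2\varepsilon R_1/16}.\tag{A10}$$

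*Step 3: return to the ranks.* Let $\widetilde N_k$ count the observations of class $k$ with $F_j(X_j)\le\tau$. The table $(n_k,\widetilde N_k)_k$ has the law of $(m_k,N_k)_k$ conditioned on $\sum_km_k=n$. This event has probability at least $1/(e\sqrt n)$. Thus (A10) holds for the observed table with an extra factor $e\sqrt n$.

Let $\tilde r=\sum_k\widetilde N_k\sim\mathrm{Bin}(n,\tau)$. By Bernstein's inequality,

$$P(|\tilde r/n-\tau|>w/2)\le2e^{-nw/10}.$$

Outside this event, $1\le\tilde r<n$ and $N_{jk}(\tilde r)=\widetilde N_k$. Take a union bound over the values $t=r/n$ within $w/2$ of $\tau$, and use (A8). We obtain

$$P\Big(T_j<\frac{c_2\varepsilon R_0}{32}-3\log n\Big)\le2e^{-c_1R_1/20}+en^{3/2}e^{-c_2\varepsilon R_1/16}.$$

Since $R_0\ge R_1\ge\log^2n$, the claim follows for suitable $c_*$ and $n_0$. □

**Proof of Theorem 2.** Summing the bounds of Theorem 1 over $\mathcal A$ and over $\mathcal N$ gives (9).

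For (10), suppose that every active predictor has $T_j\ge c_*R_0$, and that at most $d-s$ null predictors do. Then $\mathcal A\subseteq\widehat{\mathcal A}_d^\star$. The first requirement fails with probability at most $se^{-c_*R_1}$. By Markov's inequality, the second fails with probability at most $pe^{-c_*R_0}/(d-s+1)$. □

For the lower bounds, an *alternative* consists of a label distribution $\pi$ with $\min_k\pi_k\ge\pi_*$ and a prior on laws of one pair $(X,Y)$. Each of these laws must have $Y\sim\pi$, $X$ uniform on $(0,1)$, and composite index at least $q$.

Let $P_1$ be the mixture, under this prior, of the laws of $n$ i.i.d. pairs. Let $P_0$ be the law of $n$ i.i.d. pairs with the same marginals and $X$ independent of $Y$. We write $\mathrm{KL}$ for Kullback–Leibler divergence.

**Lemma A3.** *Under the conditions of Theorem 3, there is an alternative with $\mathrm{KL}(P_1\|P_0)\le CR_0$, and there is an alternative with $\mathrm{KL}(P_0\|P_1)\le CR_1$.*

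**Proof.** *First construction: many classes.* We use paired random signs, as in Paninski [16]. Take $\pi$ uniform, $L=\lfloor K/2\rfloor$ and $\epsilon=3\sqrt q$. We require $c_0\le1/36$, so that $\epsilon\le1/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_L$. Give classes $2l-1$ and $2l$ the densities $1\pm\sigma_l\epsilon(1-2x)$, and give any remaining class the uniform density. Then

$$Q(\tau)=(2L/K)\epsilon^2\tau(1-\tau)\ge6q\tau(1-\tau).$$

By the Cauchy–Schwarz inequality, the composite index is at least the average of $Q(\tau)$ over $[\alpha,1-\alpha]$, which is at least $q$.

Given the labels, different pairs of classes are independent under both $P_0$ and $P_1$. A pair with $m$ observations has likelihood ratio

$$\Lambda=\frac12\prod_{i\le m}\{1+\epsilon(1-2X_i)\}+\frac12\prod_{i\le m}\{1-\epsilon(1-2X_i)\}.$$

Put $z=m\epsilon^2$. Direct calculation gives $E_0\Lambda^2\le\cosh(z/3)$. The arithmetic–geometric mean inequality gives $\Lambda\ge(1-\epsilon^2)^{m/2}\ge e^{-z}$. Hence

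$$E_0(\Lambda\log\Lambda)\le\log E_0\Lambda^2\le\min(z,z^2),\qquad E_0(-\log\Lambda)\le z.$$

For $z\le1$, the inequality $-\log\Lambda\le1-\Lambda+(\Lambda-1)^2/\Lambda$ also gives

$$E_0(-\log\Lambda)\le e^z\{\cosh(z/3)-1\}\le z^2.$$

Here $m\sim\mathrm{Bin}(n,2/K)$, and $Em^2\le6n^2/K^2$ because $K\le n$. Summing over the pairs, we get

$$\max\{\mathrm{KL}(P_1\|P_0),\ \mathrm{KL}(P_0\|P_1)\}\le\min(9S,\ 243S^2/K).\tag{A11}$$

This proves the lemma when $b_0>1/30$.

*Second construction: one tail.* Now let $b_0\le1/30$, so that neither minimum in (3) and (4) equals one. Put $A=4000$ and $\nu=Aq\ell$. Take $c_0=1/(32A)$, so that $\nu\le1/32$.

Let $\omega_0=\max(\pi_*,64\nu\alpha)\le1/15$. We choose $\pi$ and a set $G$ of classes of total probability $\omega\in[\omega_0,2\omega_0]$. If $\omega_0\ge1/K$, take $\pi$ uniform and $|G|=\lceil K\omega_0\rceil$. Otherwise, take $G=\{1\}$, $\pi_1=\omega_0$, and all other probabilities equal. In both cases $\min_k\pi_k\ge\pi_*$.

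Define

$$\tau_0=\max(\alpha,16\nu\omega),\qquad M=\sqrt{\nu\omega\tau_0},\qquad z=\frac{M}{\omega\tau_0}=\frac\nu M.$$

Then $\tau_0\le1/15$, $16\nu\omega\le\tau_0$ and $64\nu\tau_0\le\omega$. Hence $M\le\tau_0/4$ and $M\le\omega/8$. The definitions also give

$$\max\{\sqrt{\nu\alpha\pi_*},\ 8\nu\alpha,\ 4\nu\pi_*\}\le M\le\sqrt{2\nu\alpha\pi_*}+28\nu\alpha+8\nu\pi_*.$$

It follows that

$$qb/3\le M\le28Aqb,\qquad1\le z\le3A\ell/b_0,\qquad\tfrac12+\log(1+2z)\le(2+\log 9A)\,\ell.\tag{A12}$$

Let $g$ rise linearly from $0$ to $M$ on $[0,\tau_0]$. Let it then fall with slope $-\omega/2$ until it reaches zero at $\tau_0(1+2z)<1/2$, and vanish afterwards. Take $X$ uniform and

$$P(Y\in G\mid X=x)=\omega+g'(x).$$

Within $G$ and within its complement, allocate probability in proportion to $\pi$. Since $-\omega/2\le g'\le1/4$ and $\int g'=0$, this defines a law with $Y\sim\pi$. It satisfies

$$Q(\tau)=\frac{g(\tau)^2}{\omega(1-\omega)\tau(1-\tau)}.$$

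On $[\tau_0,2\tau_0]\subset[\alpha,1-\alpha]$, we have $g\ge M/2$ and hence $Q\ge\nu/8$. Everywhere, $Q(\tau)\le4g(\tau)^2/(\omega\tau)$. Thus

$$\int_\alpha^{1-\alpha}Q^2\ge\frac{\nu^2\tau_0}{64},\qquad\int_0^1Q\le4\nu\tau_0\Big\{\frac12+\log(1+2z)\Big\}.$$

By (A12), the composite index is at least $Aq/\{256(2+\log9A)\}\ge q$.

The likelihood ratio $f$ of one observation lies in $[1/2,1+z]$, and $E_0|f-1|=2\int|g'|=4M$. Therefore

$$\mathrm{KL}(P_0\|P_1)\le2nE_0|f-1|\le CSb,$$

$$\mathrm{KL}(P_1\|P_0)\le nE_0\{(f-1)\log f\}\le4nM\log(1+z)\le CSb\ell.$$

For each divergence, choose the better of this construction and (A11). □

**Proof of Theorem 3.** Fix a procedure with $|\widehat{\mathcal A}|\le d$, and let $\delta$ be its worst-case risk over $\mathcal P$. In both arguments below, the predictors are independent given the labels. Null predictors are uniform, and each active predictor receives its own independent draw from the prior of an alternative.

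For the first bound, use the alternative with $\mathrm{KL}(P_1\|P_0)\le CR_0$, and make a single uniformly chosen index $J$ active. Compare this with the model in which all predictors are null and $J$ is independent of the data. The divergence between the two joint laws is $\mathrm{KL}(P_1\|P_0)$, and the second law gives $\{J\in\widehat{\mathcal A}\}$ probability at most $d/p$. As in Fano's inequality, data processing gives

$$(1-\delta)\log(p/d)-\log2\le CR_0.$$

For the second bound, we may assume that $\delta\le1/2$. Use the alternative with $\Gamma:=\mathrm{KL}(P_0\|P_1)\le CR_1$. Make each predictor active independently with probability $\rho=s/(8p)$. Let $\Lambda_j$ be $dP_1/dP_0$ evaluated at the labels and the $j$th column of the data, and put $y=16(\Gamma+1)$.

Since $E_0(-\log\Lambda_j)_+\le\Gamma+1$, the event $\{\Lambda_j<e^{-y}\}$ has probability at most $1/16$ under $P_0$. Under $P_1$, its probability is at most $e^{-y}\le1/16$. Let $B=\{j:\Lambda_j\ge e^{-y}\}$. By Markov's inequality, $P(|B|<p/2)\le1/8$ and $P(|\mathcal A|\ge s)\le1/8$. Hence the event

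$$\mathcal E=\{|\mathcal A|\le s-1,\ \mathcal A\subseteq\widehat{\mathcal A},\ |B|\ge p/2\}$$

has probability at least $1/4$.

Given the data, adding an index $j$ to a candidate active set multiplies its posterior probability by $\rho\Lambda_j/(1-\rho)$. Consider the sets $A\cup\{j\}$ with $A\subseteq\widehat{\mathcal A}$, $|A|\le s-1$ and $j\in B\setminus\widehat{\mathcal A}$. They are distinct, have at most $s$ elements, and are not contained in $\widehat{\mathcal A}$. Therefore

$$\delta\ge P(|\mathcal A|\le s,\ \mathcal A\not\subseteq\widehat{\mathcal A})\ge\rho e^{-y}(p/2-d)P(\mathcal E)\ge\frac{se^{-y}}{128}.$$

This is the second bound in (11). □

**Proof of Corollary 1.** For large $n$, we have $K\le n$, $d\le p/4$ and $\log(p/d)\ge\frac12\log p$. Part 2 then follows from the first bound in (11).

In part 1, take $C\ge\max(1,2/c_*)$. Then $R_1\ge R_0/\ell\ge\log^2n$, so (C2) holds. For large $n$,

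$$se^{-c_*R_1}\le e^{-c_*R_1/2},\qquad pe^{-c_*R_0}\le e^{-c_*R_1/2},\qquad2\log p\le c_*R_0.$$

The claims follow from (9), (10) and the second bound in (11). □

**Proof of Proposition 1.** Let $\epsilon=n^{-\eta}\log^2n$ and $\tau_0=\epsilon/K$, so that $\tau_0\ge\alpha$ for large $n$. Given $Y\ne1$, let $X_1$ be uniform on $(0,1)$. Given $Y=1$, let it be uniform on $(-1,0)$ with probability $\epsilon$, and uniform on $(0,1)$ otherwise. Then

$$Q(\tau)=\frac{(K-1)\tau}{1-\tau}\quad(\tau\le\tau_0),\qquad Q(\tau)=\frac{(K-1)\tau_0^2(1-\tau)}{(1-\tau_0)^2\tau}\quad(\tau\ge\tau_0).$$

Thus $\int_{\tau_0}^{2\tau_0}Q^2\ge c\epsilon^2\tau_0$ and $\int_0^1Q\le C\epsilon\tau_0\log n$. It follows that $n^\eta Q_1\ge c\log n\to\infty$.

We now bound $\widehat Q_1$. Every random inequality below holds with probability tending to one. Let $m_0$ be the number of negative observations. Then $m_0\le2n\epsilon/K$, and $n/(2K)\le n_k\le2n/K$ for all $k$.

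Put $D_k(r)=N_{1k}(r)-n_kr/n$. For $r<n$, the plug-in curve on $((r-1)/n,r/n]$ equals

$$\widehat Q_{[r]}=\sum_k\frac{D_k(r)^2}{n_kr(1-r/n)}.$$

Order the labels by the values of $X_1$. Replace the first $m_0$ labels by fresh draws from the law of $Y$ given $X_1>0$. The resulting sequence is i.i.d., with class probabilities of order $1/K$. Let $D'(r)$ be the vector $D(r)$ computed from this sequence. In the Euclidean norm,

$$\|D(r)-D'(r)\|\le4\min(r,m_0)(1-r/n).\tag{A13}$$

*The numerator.* A centered multinomial vector with $r$ trials has expected norm at most $\sqrt r$. By the bounded differences inequality, its norm is at most $C\sqrt{r\log n}$ with probability at least $1-n^{-2}$. Applying this to every initial and final segment of the new sequence gives

$$\|D'(r)\|^2\le Cr(1-r/n)\log n\quad\text{for all }r.$$

With (A13), we obtain $\widehat Q_{[r]}\le x+x_r$, where

$$x=\frac{CK\log n}n,\qquad x_r=\frac{CK\min(r,m_0)^2}{nr}.$$

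Hence $\widehat Q_{[r]}^2\le2x\widehat Q_{[r]}+4x_r^2$. Moreover, $n^{-1}\sum_rx_r^2\le CK^2m_0^3/n^3\le C\epsilon^3/K$.

*The denominator.* Let $\bar D$ and $\bar D'$ be the averages of $D(r)$ and $D'(r)$ over $n/3<r\le2n/3$. Writing $Y_i'$ for the new labels,

$$\bar D_k'=\sum_ia_i1\{Y_i'=k\},$$

where $\sum_ia_i=0$, $|a_i|\le1$, and $a_i\ge1/3$ for $i\le n/3$. This variable is centered, and its variance has order $n/K\to\infty$. The Berry–Esseen theorem gives

$$\max_kP\big((\bar D_k')^2\le n/(K\log n)\big)\to0.$$

By Markov's inequality, at least half of the classes exceed this level, so $\|\bar D'\|^2\ge n/(2\log n)$. Since $\eta+\gamma>1/2$, (A13) gives $\|\bar D-\bar D'\|\le4m_0=o(\sqrt{n/\log n})$. By convexity, the denominator of $\widehat Q_1$ is at least

$$cKn^{-2}\|\bar D\|^2\ge\frac{cK}{n\log n}.$$

Combining the two bounds,

$$n^\eta\widehat Q_1\le n^\eta\Big(2x+\frac{Cn\epsilon^3\log n}{K^2}\Big)\le Cn^{\eta+\gamma-1}\log n+Cn^{1-2\eta-2\gamma}\log^7n\to0.\qquad\square$$

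**Proof of Proposition 2.** At a level with $Q(\tau)\ge q$, inequality (A5) holds with $q'=q$, and its maximum is at least $b_0/6$. Thus (6) and (A8) hold with $b_0$ in place of $b$.

We next check (A9) for $b_0$. If $b_0\le2(\alpha+\pi_*)$, use $\ell\alpha\le2n\pi_*w$ and $\ell\pi_*\le Sb_0\pi_*\le2n\pi_*w/c_1$. Otherwise, $2n\pi_*w\ge n\pi_*\alpha\ge Sb_0^2/4\ge b_0\ell/4$.

Lemma A2 and Steps 2 and 3 use no property of $b$ other than (6), (A1), (A8) and (A9), all of which hold for $b_0$. Theorem 1, and with it Theorem 2, follows as before. □
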